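# Missing Covariates without Donors: Minimax Rates and Generic Root-n Estimation in Additive Partially Linear Models with Bounded Design and Independent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel imputation fills in a missing covariate from donors, who observe it together with the covariates of the recipient. If two covariates are never observed together, some subjects have no donor. We ask what can then be estimated in the additive partially linear model. We assume a covariate density bounded above and away from zero on a cube, Hölder components of order $s\ge1$, and an error with finite variance and unknown law. The missing pattern may depend on the error, but the two are jointly independent of the covariates. We find the minimax rate for every family of patterns that covers all covariates. If some pair is never observed, the rate is either $(\log\log n/\log n)^2$ or $(\log\log n)^3/(\log n)^2$, according to a combinatorial criterion. We then show when this barrier can be passed. Suppose that the components in unobserved pairs are linear or lie in fixed spline spaces, that one of them is nowhere flat, that $s>3/2$, and that the error has all exponential moments. For an open dense set of covariate densities, their coefficients have a root-$n$ asymptotically normal estimator, even if each subject reveals only one covariate. The other components are then estimated at the complete-data rate.

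## 1 Introduction

The additive partially linear model describes some covariates by slopes and the others by smooth univariate functions. With complete data, components of smoothness $s$ can be estimated at the univariate rate $n^{-s/(2s+1)}$ [1]. Wang (2009) [2] studied partially linear models with missing linear covariates. Zhan et al. (2022) [3] allowed subject-specific patterns in both parts of the model, and let the pattern depend on the error. Their method, PRIME, replaces each unobserved term by a kernel average over donors.

PRIME is presented as usable without complete cases. However, a subject whose pattern is incomplete and maximal has no donor. If $X_j$ and $X_l$ are never observed together, no subject who observes $X_j$ can be completed at all. Is this a limitation of imputation or of the data? Table 1 illustrates our answer. Designs II and III reveal the same pairs of covariates, yet have different rates.

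**Table 1.** Minimax rates under (B1)–(B4) below, with $X_1,X_2$ nonlinear and $X_3,X_4$ linear.

| Design | Sets of covariates observed with $Y$ | Rate |
|---|---|---|
| I | all six pairs | $n^{-s/(2s+1)}$ |
| II | $\{1,2,3\}$, $\{1,2,4\}$ | $(\log\log n)^2/(\log n)^2$ |
| III | all pairs except $\{3,4\}$ | $(\log\log n)^3/(\log n)^2$ |
| IV | $\{1\},\{2\},\{3\},\{4\}$ | $(\log\log n)^3/(\log n)^2$ |

For linear regression, Risebrow and Berrett (2026) [4] obtained minimax rates that vanish when every pair of covariates is observed often enough. For regressors that are never observed together, Kitagawa and Sawada (2023) [5] derived bounds on the coefficients. Cesa-Bianchi et al. (2011) [6] showed that distribution-free linear prediction is impossible with one attribute per example. Guo et al. (2024) [7] used residual moments to learn the effect of an unobserved covariate that is independent of the others.

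The closest identification result is due to Wang and Miao [8]. They identify an additive effect from extreme quantiles under a bounded density ratio and a light-tailed error. This covers identification in our model when the error is Gaussian, but gives no optimal rate. In the related problem of estimating a support under Gaussian noise, the extreme-value estimator of Brunel et al. [9] has rate $\log\log n/\sqrt{\log n}$.

We make three contributions, all under the assumptions on the density, smoothness and independence described in the abstract. First, each pattern by itself yields uniformly consistent estimators of its own components, without light tails. Second, we prove matching upper and lower bounds for every family of patterns, including the iterated logarithms. Third, we recover complete-data rates at generic densities when the components in unobserved pairs are finite-dimensional, under the further conditions of Theorem 3. The reason is that certain estimable contour integrals are integers, so a slow pilot estimator determines them exactly.

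Several tools come from other fields. The error law is removed by the cross-relation of blind channel identification [10]. Moment matching and Chebyshev polynomials are standard in minimax theory [11, 12]. Counting zeros by contour integration is classical [13], and rounding followed by refitting is used in satellite positioning [14].

Section 2 defines the estimators and Section 3 states their properties. Section 4 gives analytic examples and Section 5 concludes. All proofs are in the supporting information at the end.

## 2 Estimation without donors

### 2.1 Estimation from a single pattern

Let $d=p+q$ and
$$Y_i=\mu(X_i)+\varepsilon_i,\qquad \mu(x)=\sum_{j=1}^d g_j(x_j),\qquad X_i\in[0,1]^d,$$
where $g_j(x)=\beta_j(x-1/2)$ for $j>p$. We impose $\int_0^1g_j=0$ and absorb the intercept into the error. Write $g_S=\sum_{j\in S}g_j$.

We observe $(Y_i,R_i,X_{i,R_i})$ for $i\le n$. The pattern $R_i$ takes values in a family $\mathcal S$ of sets whose union is $\{1,\dots,d\}$. Call $j$ *separated* if, for some $l$, no pattern contains both $j$ and $l$. Let $\mathcal E$ be the set of separated covariates and $\mathcal D$ its complement.

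Fix $S\in\mathcal S$ and divide $[0,1]^S$ into cubes $I$ of side $h=1/\lceil n^{1/(8d)}\rceil$. Let $\hat\phi_I(t)$ be the average of $e^{\mathrm itY_i}$ over subjects with $R_i=S$ and $X_{i,S}\in I$. For candidate components $\tilde g$ and a candidate density $\tilde f$, put $\tilde\psi_I(t)=E_{\tilde f}[e^{\mathrm it\tilde\mu(X)}\mid X_S\in I]$. Define $\hat g^S$ by minimizing
$$\max_{I,I'}\ \sup_{|t|\le1}\big|\hat\phi_I(t)\tilde\psi_{I'}(t)-\hat\phi_{I'}(t)\tilde\psi_I(t)\big| \tag{1}$$
to within $1/n$. The minimum runs over a countable set of candidates that is dense, in $L_\infty\times L_1$, among those satisfying (B3) and (B4) below. Throughout, undefined statistics are set to zero.

### 2.2 Covariates that are not separated

Consider the centred additive functions of $x_{\mathcal D}$ that are linear in each linear covariate and piecewise polynomial in each nonlinear one, with degree $\lceil s\rceil-1$ on $J_n$ equal intervals. Let $\mathbf b$ be a Lebesgue-orthonormal basis whose entries each depend on one covariate.

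For each pair consisting of a covariate in $\mathcal D$ and either a covariate or $Y$, fix one pattern in which both are observed. Let $\widehat{\rm Cov}$ denote sample covariances computed entrywise in these patterns. Given estimates $\tilde g_l$ for $l\in\mathcal E$, we estimate $g_{\mathcal D}$ by $\hat\gamma^\top\mathbf b$, where
$$\hat\gamma=\hat\Sigma^{-1}\Big\{\widehat{\rm Cov}(\mathbf b,Y)-\sum_{l\in\mathcal E}\widehat{\rm Cov}(\mathbf b,\tilde g_l)\Big\},\qquad \hat\Sigma=\widehat{\rm Cov}(\mathbf b,\mathbf b). \tag{2}$$
This is the familiar available-case version of the normal equations.

### 2.3 Refinement by rounding

Suppose now that
$$g_{\mathcal E}=\theta^\top\mathbf a,\qquad\theta\in\mathbb R^K, \tag{3}$$
where the entries of $\mathbf a$ are known, continuous, centred and linearly independent functions, each of one separated covariate. This is automatic if the separated covariates are linear. It also covers a fixed spline basis, such as the one used in the simulations of [3].

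For complex $z$, define
$$\Lambda(z)=Ee^{z\mu(X)},\qquad m_\xi(z)=E[\xi(X)e^{z\mu(X)}]/\Lambda(z).$$
For an additive function $\xi=\sum_j\xi_j$, we estimate $m_\xi$ without donors by
$$\hat m_\xi(z)=\sum_{j=1}^d\frac{\sum_i 1(j\in R_i)\,\xi_j(X_{ij})\,e^{zY_i}}{\sum_i 1(j\in R_i)\,e^{zY_i}}. \tag{4}$$

Independently of the data, draw $U$ uniformly from $(0,1)$ and draw independent circles $\mathcal C_1,\mathcal C_2,\dots$ from a fixed positive density of centres and radii. Put
$$\rho_k[\xi]=\frac1{2\pi\mathrm i}\oint_{\mathcal C_k}m_\xi(z)\,dz,$$
and define $\hat\rho_k$ in the same way from $\hat m_\xi$. Since $m_\mu=\Lambda'/\Lambda$, the argument principle shows that $\rho_k[\mu]$ is the number $N_k$ of zeros of $\Lambda$ inside $\mathcal C_k$. This leads to three steps.

1. Form a pilot $\tilde\mu$ by taking each component from (1), using any pattern that contains it. Let $\hat N_k$ be the integer nearest to $\operatorname{Re}\hat\rho_k[\tilde\mu]$.
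2. For $\vartheta\in\mathbb R^K$, compute (2) with $\tilde g_{\mathcal E}=\vartheta^\top\mathbf a$, and set $\hat\mu_\vartheta=\vartheta^\top\mathbf a+\hat\gamma^\top\mathbf b$. The map $\vartheta\mapsto\hat\rho_k[\hat\mu_\vartheta]$ is affine. Denote its slope by $\hat{\mathbf D}_k\in\mathbb C^K$.
3. Let $\hat B$ be the first $B\le n$ for which the smallest eigenvalue of $\hat{\mathbf A}_B=\operatorname{Re}\sum_{k\le B}\overline{\hat{\mathbf D}_k}\hat{\mathbf D}_k^\top$ exceeds $U/B$. Set
$$\hat\theta=\arg\min_\vartheta\sum_{k\le\hat B}\big|\hat N_k-\hat\rho_k[\hat\mu_\vartheta]\big|^2.$$

## 3 Asymptotic properties

Let $\mathcal P$ be the class of distributions satisfying the following assumptions, with fixed known constants.

- **(B1)** The triples $(X_i,\varepsilon_i,R_i)$ are i.i.d., and $E\varepsilon^2\le\sigma^2$, where $\sigma>0$.
- **(B2)** $(\varepsilon,R)$ is independent of $X$, and $P(R=S)\ge\pi_0$ for all $S\in\mathcal S$, where $0<\pi_0\le1/|\mathcal S|$.
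- **(B3)** $X$ has a density $f$ on $[0,1]^d$ with $1/\Gamma\le f\le\Gamma$, where $\Gamma>1$.
- **(B4)** Let $s\ge1$, $r=\lceil s\rceil-1$ and $M>0$. For $j\le p$, the functions $g_j,\dots,g_j^{(r)}$ are bounded by $M$, and $|g_j^{(r)}(x)-g_j^{(r)}(x')|\le M|x-x'|^{s-r}$. For $j>p$, $|\beta_j|\le M$.

Assumption (B2) is stronger than (A2) of [3]. It includes the error-dependent mechanism of their first scenario when the errors are homoscedastic. Assumption (B3) extends their (A8) to the linear covariates, and so excludes Gaussian covariates. The density need not be smooth. Below, $c$ and $C$ denote positive constants.

**Lemma 1.** *Let $F$ on $[0,1]^D$ satisfy $|F(x)-F(x')|\le B\|x-x'\|_\infty$. Let $f_1,f_2$ be densities on this cube with values in $[1/A,A]$, and let $|\delta|\le B$. Suppose that*
$$\Big|e^{\mathrm it\delta}\int e^{\mathrm itF}f_1-\int e^{\mathrm itF}f_2\Big|\le e^{-L}\qquad(|t|\le t_0).$$
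*If $L\ge L_0$, then $|\delta|\le C(\log L)^3/L^2$. If also $F$ is affine, then $|\delta|\le C(\log L/L)^2$. Here $C$ and $L_0$ depend only on $A,B,D$ and $t_0>0$.*

Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kinds. For real $|z|>1$, put $\zeta=z+\operatorname{sgn}(z)\sqrt{z^2-1}$ and
$$\mathcal K(z,v)=\frac{\zeta^{k+1}U_k(v)\sqrt{1-v^2}}{\pi(z-v)}\quad(|v|\le1),\qquad \mathcal K(z,v)=0\quad(|v|>1).$$

**Lemma 2.** *Every polynomial $P$ of degree at most $k$ satisfies $\int\mathcal K(z,v)P(v)\,dv=P(z)$. For large $k$, there are a number $\lambda\asymp k^2/\log k$, a positive density $w$ on $\mathbb R$ with exponential tails, and a compact interval $\mathcal J$ containing $[-1,1]$ in its interior, such that:*

*(i) $|(\log w)'|\le C\lambda$ and $\int_{\mathcal J}w\to1$;*

*(ii) the quantile function $G$ of $w$ conditioned on $\mathcal J$ is centred, and $G,\dots,G^{(r+1)}$ are bounded uniformly in $k$;*

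*(iii) $\int_{\mathcal J^c}|\mathcal K(z,v)|w(z)\,dz=o(1)\,w(v)$, uniformly in $v$.*

Put
$$\ell_n=\frac{(\log\log n)^2}{(\log n)^2},\qquad \ell_n^*=\frac{(\log\log n)^3}{(\log n)^2}.$$

**Theorem 1.** *Assume (B1)–(B4), and let $S\in\mathcal S$. With probability tending to one uniformly over $\mathcal P$,*
$$\max_{j\in S}\|\hat g_j^S-g_j\|_\infty\le C\ell_n^*.$$
*If $S\supset\{1,\dots,p\}$, the bound is $C\ell_n$.*

Call $r_n$ the *minimax rate* of a loss if two conditions hold. Some estimator has loss $O_P(r_n)$ uniformly over $\mathcal P$. For some $c>0$ and all large $n$, every estimator has loss at least $cr_n$ with probability at least $c$ under some member of $\mathcal P$.

**Theorem 2.** *Assume (B1)–(B4).*

*(a) Let $j$ be separated. The minimax rate for $g_j$, in $L_2$ or $L_\infty$, is $\ell_n$ if some pattern contains $\{j\}\cup\{1,\dots,p\}$. Otherwise it is $\ell_n^*$.*

*(b) If $\mathcal E\neq\emptyset$, the minimax rate for $\sum_j\|\hat g_j-g_j\|_2$ is the slowest of the rates in (a). If $\mathcal E=\emptyset$, it is $n^{-s/(2s+1)}$ for $p\ge1$ and $n^{-1/2}$ for $p=0$.*

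*The lower bounds in (a) hold even with known Gaussian errors and data missing completely at random.*

For the last theorem, let $\Pi$ be the $L_2(f)$ projection onto the additive functions of $X_{\mathcal D}$, constants included, that are linear in the linear covariates. Put $\mathbf a^\perp=\mathbf a-\Pi\mathbf a$ and consider the following rank condition.

- **(G)** The real and imaginary parts of the residues of the meromorphic vector function $m_{\mathbf a^\perp}$ span $\mathbb R^K$.

**Theorem 3.** *Assume (B1)–(B4) with $s>3/2$, and assume (3) with $\mathcal E\ne\emptyset$. Let $Ee^{t|\varepsilon|}<\infty$ for all $t$, and take $n^{1/(2s)}\ll J_n\ll n^{1/3}$.*

*(a) At each distribution satisfying (G), and for almost every draw of $U$ and the circles,*
$$\sqrt n(\hat\theta-\theta)\to N(0,\mathbf A^{-1}\Omega\mathbf A^{-1})$$
*in distribution, with $\mathbf A$ and $\Omega$ given in the proof. Recomputing (2) with $\tilde g_{\mathcal E}=\hat\theta^\top\mathbf a$ and $J_n\asymp n^{1/(2s+1)}$ estimates the other components with $L_2$ error $O_P(n^{-s/(2s+1)})$.*

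*(b) Fix the components, and suppose that at least one separated component is constant on no interval. Then (G) holds on an open dense subset, in $L_\infty$, of the densities satisfying (B3).*

Lemma 1 supplies the logarithmic upper bounds. Lemma 2 supplies the lower bounds, and its function $G$ is the unobserved component responsible for the extra factor $\log\log n$. The case $\mathcal E=\emptyset$ of Theorem 2 is routine and is included to complete the classification.

**Remark 1.** Theorem 3 is pointwise in the distribution. It cannot hold uniformly in general, because Theorem 2 gives a logarithmic worst case even when all separated covariates are linear and the error is Gaussian.

## 4 Examples

### 4.1 A design satisfying (G)

Let $f$ be uniform, and let the separated covariates be linear, with $|\beta_j|$ distinct and nonzero. Then $a_j^\perp=x_j-1/2$ and
$$m_{a_j^\perp}(z)=\tfrac12\coth(\beta_jz/2)-1/(\beta_jz).$$
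At $z=2\pi\mathrm i/\beta_j$, this entry has residue $1/\beta_j$, while entries with smaller $|\beta_l|$ have no pole. The residues form a nonsingular triangular matrix, so (G) holds. By openness, it also holds for all nearby dependent designs.

### 4.2 Failure of identification without (B2) or (B3)

Take $\mathcal S=\{\{1\},\{2\}\}$, with patterns completely at random, and write $t_j=2X_j-1$.

First replace independence of the error by $E(\varepsilon\mid X)=0$. Let $f^\pm=1\mp t_1t_2/2$, and let $Y\in\{-1,1\}$ have conditional mean $\pm t_1/12+t_2/2$.

Next keep (B2) but drop the lower bound on $f$. Let $X_1$ be uniform, let $W$ be independent and uniform on $[-1/2,1/2]$, and put $t_2=W\mp t_1/2$ and $Y=\pm t_1/2+t_2+\varepsilon$.

In both examples $Y$ is independent of $X_1$, and reflecting $X_1$ exchanges the two signs. The observed laws therefore coincide, although the slopes differ.

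## 5 Conclusions

Under (B1)–(B4), donors are not needed for consistency. Their absence has an exact logarithmic cost in the worst case whenever some pair of covariates is never observed. Under the conditions of Theorem 3, complete-data rates return at generic densities.

We report no numerical study. The criterion (1) is nonconvex, and we give no efficient algorithm for it. The variance in Theorem 3 may be large and is not claimed to be optimal. The individual minimax rate of a component in $\mathcal D$ when $\mathcal E\ne\emptyset$ also remains open.

## Supporting information

### S1 Proof of Lemma 1

Translate and rescale so that $\min F=0$ and $B=1$. Exchanging $f_1$ and $f_2$ if necessary, write the shift as $-\delta$ with $0<\delta\le1$. Let $\nu$ be the law of $F$ under Lebesgue measure. It is supported on $[0,1]$, and the Lipschitz condition gives $\nu[0,x]\ge x^D$ for $x\le1$. Put
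$$\eta=e^{-L},\qquad N=\lfloor L/(8\log L)\rfloor,\qquad k=\lfloor N/(2D+2)\rfloor.$$

*Step 1: polynomials.* A polynomial of degree $m$ bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^m$ on the unit circle, by Bernstein's growth inequality. Its coefficients are therefore at most $3^m$ in modulus.

Let $\tau$ be the law of $F-\delta$ under $f_1$ minus the law of $F$ under $f_2$. It is supported on $[-1,1]$. For large $L$, the number $t_1=\eta^{1/(2N)}$ is below $\min(t_0,1)$. The Taylor polynomial of degree $2N$ of $\int e^{\mathrm itu}d\tau(u)$ is then bounded by $3\eta$ on $[-t_1,t_1]$. Hence
$$\Big|\int u^l\,d\tau\Big|\le3\cdot9^NN!\,\eta^{1/2}\qquad(l\le N).$$
Since $N!\le e^{L/8}$ and $N=o(L)$, we obtain $|\int P\,d\tau|\le\eta^{1/3}\sup_{[-1,1]}|P|$ whenever $\deg P\le N$. For nonnegative $P$, the density bounds give
$$\int P(u-\delta)\,d\nu\le A^2\int P\,d\nu+A\eta^{1/3}\sup_{[-1,1]}P. \tag{5}$$

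*Step 2: general $F$.* Take $P(u)=T_k(1-u)^2$ and $m=\min(\lceil\log k\rceil,\lfloor1/\delta\rfloor)$. Apply (5) to $P(\cdot-l\delta)$ for $0\le l<m$. Each remainder is at most $A\eta^{1/3}36^k\le1$, and $\int P\,d\nu\le1$. Therefore
$$\int P(u-m\delta)\,d\nu\le(2A^2)^m\le k^C.$$
With $x=m\delta/2$, the left side is at least
$$\nu[0,x]\,T_k(1+x)^2\ge\tfrac14x^De^{k\sqrt x}.$$
Thus either $x\le k^{-2}$ or $k\sqrt x\le C\log k$. In both cases $m\delta\le C(\log k/k)^2$. This excludes $m=\lfloor1/\delta\rfloor$, for which $m\delta\ge1/2$. Hence $\delta\le C\log k/k^2$.

*Step 3: affine $F$.* Contracting the cube towards a minimizer of $F$ shows that $\nu[0,tx]\le t^D\nu[0,x]$ for $t\ge1$. Take
$$Q(u)=\frac{1-T_k(1-u)}{k^2u},\qquad P=Q^{2D+2}.$$
On $[0,1]$ we have $0\le Q\le\min\{1,2/(k^2u)\}$. Summing over dyadic intervals gives $\int P\,d\nu\le C\nu[0,k^{-2}]$. The remainder in (5) is at most $A\eta^{1/3}4^N\le k^{-2D}\le\nu[0,k^{-2}]$.

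All derivatives of $T_k$ at $1$ are nonnegative, so $Q(-x)\ge1+(k^2-1)x/6\ge k^2x/6$ for $0\le x\le1$. If $\delta\ge2k^{-2}$, the left side of (5) is therefore at least $\nu[0,k^{-2}](k^2\delta/12)^{2D+2}$. Hence $\delta\le C/k^2$.

Both claims follow because $k\asymp L/\log L$. ∎

### S2 Proof of Lemma 2

The expansion $1/(z-v)=2\sum_lU_l(v)\zeta^{-l-1}$ and orthogonality give $\int\mathcal K(z,v)\,dv=1$. The polynomial $\{P(z)-P(v)\}/(z-v)$ has degree less than $k$ in $v$, so it is orthogonal to $U_k$ for the weight $\sqrt{1-v^2}$. This proves the reproducing identity. Also, $|U_k(v)|\sqrt{1-v^2}\le1$ and $\log|\zeta|\le\sqrt{2(|z|-1)}$, so
$$|\mathcal K(z,v)|\le\frac{\exp\{2k\sqrt{2(|z|-1)}\}}{|z-v|}. \tag{6}$$

Set
$$N=4r+5,\qquad t_*=k^{-1/(r+1)},\qquad\lambda=\frac{32k^2}{\log(2/t_*)}.$$
Let $H(y)=c_N\int_0^y(1-t^2)^{N-1}dt$, normalized by $H(1)=1$, and define
$$Q(y)=H(y)+\frac1\lambda\log\frac{1+y}{1-y}.$$
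Let $w$ be the density of the image under $Q$ of the uniform law on $(-1,1)$. Thus $w(Q(y))=1/\{2Q'(y)\}$, and $w$ has exponential tails. Put $\mathcal J=[-Q(1-t_*),Q(1-t_*)]$.

(i) Differentiation gives $|Q''|\le2NQ'/(1-y^2)\le N\lambda Q'^2$. Hence $|(\log w)'|=|Q''|/Q'^2\le N\lambda$. Also $\int_{\mathcal J}w=1-t_*$.

(ii) We have $G(x)=Q((1-t_*)(2x-1))$, which is uniformly bounded and odd about $1/2$. For $1\le l\le r+1$,
$$|G^{(l)}|\le C(1+\lambda^{-1}t_*^{-l})\le C(1+k/\lambda)\le C.$$

(iii) Since $1-H(1-t)\le Ct^N$, the inequality $Q(1-t)\le1$ forces $t\ge c\lambda^{-1/N}\gg t_*$. So $[-1,1]$ lies in the interior of $\mathcal J$.

For $|v|\le1$, write $|v|=Q(1-t)$. On $[1-t,1-t/2]$ we have $Q'\ge cQ'(1-t)$. For $z\notin\mathcal J$, it follows that
$$|z-v|\ge Q(1-t/2)-Q(1-t)\ge\frac{c\lambda^{-1/N}}{w(v)}.$$
Write $|z|=Q(1-t')$ with $t'<t_*$. Then $|z|-1\le\lambda^{-1}\log(2/t')$, so the exponent in (6) is at most $\frac12\log(2/t')$. Consequently
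$$\int_{\mathcal J^c}|\mathcal K(z,v)|w(z)\,dz\le C\lambda^{1/N}w(v)\int_0^{t_*}(2/t')^{1/2}dt'\le Ck^{2/N-1/(2r+2)}w(v).$$
The last exponent is negative. ∎

### S3 Proof of Theorem 1

Let $\psi_I$ be the value of $\tilde\psi_I$ at the truth. By (B2), $\hat\phi_I$ estimates $\phi_I=\chi\psi_I$, where $\chi(t)=E(e^{\mathrm it\varepsilon}\mid R=S)$. We have $|\chi(t)|\ge1/2$ for $|t|\le t_0=\min\{1,\sqrt{\pi_0}/(2\sigma)\}$.

There are $O(n^{1/8})$ cubes. With probability tending to one uniformly, each contains at least $cn^{7/8}$ subjects with pattern $S$. Condition on the cube memberships and apply
$$\sup_{[-1,1]}|u|^2\le C\int_{-1}^1(|u|^2+|u'|^2) \tag{7}$$
to $u=\hat\phi_I-\phi_I$. By (B1), $E\sup|u|^2\le Cn^{-7/8}$. A union bound shows that all these suprema are at most $n^{-1/4}$ with probability tending to one.

On this event, (1) is at most $2n^{-1/4}$ at the truth. The selected candidate $(\tilde g,\tilde f)$ therefore satisfies
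$$|\psi_I\tilde\psi_{I'}-\psi_{I'}\tilde\psi_I|\le10n^{-1/4}\qquad(|t|\le t_0).$$

Let $f_I$ be the conditional density of $X_{S^c}$ given $X_S\in I$. It takes values in $[\Gamma^{-2},\Gamma^2]$. The components are Lipschitz, so for $x\in I$,
$$\psi_I(t)=e^{\mathrm itg_S(x)}\int e^{\mathrm itg_{S^c}}f_I+O(h).$$
The same holds for the candidate. For $x\in I$ and $x'\in I'$, apply Lemma 1 with $L=\log n/(9d)$ and
$$F(y,y')=g_{S^c}(y)+\tilde g_{S^c}(y'),\qquad f_1=f_I\otimes\tilde f_{I'},\qquad f_2=f_{I'}\otimes\tilde f_I,$$
$$\delta=(g_S-\tilde g_S)(x)-(g_S-\tilde g_S)(x').$$
If $S^c$ is empty, take $F=0$ on $[0,1]$. When $S\supset\{1,\dots,p\}$, the function $F$ is affine.

Letting $x$ and $x'$ differ only in coordinate $j$ bounds the oscillation of $g_j-\tilde g_j$. This function is centred, so the same bound holds for its supremum norm. ∎

### S4 Proof of Theorem 2

The upper bounds in (a) follow from Theorem 1. For the lower bounds, fix $l$ that is never observed with $j$, and put $k=\lceil4\log n/\log\log n\rceil$.

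*Step 1: reduction.* Suppose we have admissible components $g_m$, $m\ne j$, with sum $V$. Suppose also that we have densities $f_a(x_{-j})$ with values in $[1/\Gamma,\Gamma]$, measurable in $a\in[-\delta,\delta]$, such that
$$\int\varphi(x_{S\setminus j})\,P(V+a)\,f_a\,dx_{-j}\quad\text{does not depend on }a. \tag{8}$$
This is required for every pattern $S\ni j$, every bounded $\varphi$ and every polynomial $P$ of degree at most $k$.

Define two models by
$$g_j^\pm(x_j)=\pm\delta(2x_j-1),\qquad f^\pm(x)=f_{g_j^\pm(x_j)}(x_{-j}).$$
Take $\varepsilon\sim N(0,\sigma^2)$ and an independent uniform $R$. For small $\delta$, both models lie in $\mathcal P$.

Reflection of $x_j$ exchanges the models, so patterns omitting $j$ have identical laws. For $S\ni j$, (8) shows that $X_S$ has the same law in both models, and that the conditional laws of $\mu(X)$ given $X_S$ share their first $k$ moments.

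Let $\phi$ be the standard normal density. The Hermite expansion $\phi(y-u)=\phi(y)\sum_mu^m{\rm He}_m(y)/m!$ and the bound $\int|{\rm He}_m|\phi\le\sqrt{m!}$ show that the total variation distance per subject is at most
$$\sum_{m>k}\frac{(dM/\sigma)^m}{\sqrt{m!}}=n^{-2+o(1)}.$$
The distance between the two sample laws thus tends to zero, while $\|g_j^+-g_j^-\|_2=2\delta/\sqrt3$. Every estimator therefore errs by at least $\delta/\sqrt3$, with probability at least $1/2-o(1)$, under one of the models.

It remains to construct $f_a$. We specify densities of the component values $v_m$. Covariates not mentioned are independent and uniform, with zero components. Multiplying all components and $a$ by a small fixed constant ensures (B4).

*Step 2: the bound $\ell_n$.* Let $v_l=(1+2k^{-2})(2x_l-1)$, and let $u$ be the uniform density on its range. For $|a|\le k^{-2}$, put
$$\omega_a(v)=u(v)+\int\mathcal K(z,v)\{u(z+a)-u(z)\}\,dz.$$
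The difference in braces has $L_1$ norm at most $|a|$ and is supported on $k^{-2}\le|z|-1\le3k^{-2}$. By (6), $|\omega_a-u|\le Ck^2|a|u$. By Lemma 2, $\omega_a$ and $u(\cdot+a)$ have the same moments up to order $k$. Hence (8) and the density bounds hold with $\delta\asymp k^{-2}\asymp\ell_n$.

*Step 3: the bound $\ell_n^*$ when $l\le p$.* Define the *sweep* of a function $\omega$ as
$$\omega(v)1_{\mathcal J}(v)+\int_{\mathcal J^c}\mathcal K(z,v)\omega(z)\,dz.$$
It is supported on $\mathcal J$ and preserves moments up to order $k$. If $|\omega|\le Cw$, it differs from $\omega$ on $\mathcal J$ by $o(1)w$.

Take $v_l=G(x_l)$, and give it the sweep of $w(\cdot+a)$ as its density. For $|a|\le1/\lambda$, Lemma 2 shows that the resulting density of $x_l$ is $1+O(\lambda|a|)+o(1)$. Thus (8) and the density bounds hold with $\delta\asymp1/\lambda\asymp\ell_n^*$.

*Step 4: the bound $\ell_n^*$ when $l>p$.* By hypothesis, every pattern containing $j$ omits $l$ and some member of $\mathcal N=\{1,\dots,p\}\setminus\{j\}$. That member may vary with the pattern.

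Take $v_l=2x_l-1$, with uniform density $u$, and $v_m=G(x_m)$ for $m\in\mathcal N$. Put $W(v)=u(v_l)\prod_{m\in\mathcal N}w(v_m)$. For $|a|\le1/\lambda$, write $u(\cdot+a)-u=e_++e_-$, where $e_\pm$ is supported within $|a|$ of $\pm1$ and $\|e_\pm\|_1=|a|/2$. For $A\subset\mathcal N$, define
$$E^\pm_{A,t}(v)=e_\pm(v_l\pm|A|t)\prod_{m\in A}w(v_m\mp t)\prod_{m\in\mathcal N\setminus A}w(v_m),$$
$$\omega_a=W-\sum_\pm\sum_{A\ne\emptyset}(-1)^{|A|}\,\lambda\int_{1/\lambda}^{2/\lambda}E^\pm_{A,t}\,dt.$$
For large $k$, each correction is supported on $|v_l|\le1$. Integration in $t$ and Lemma 2(i) give $|\omega_a-W|\le C\lambda|a|W$.

Fix $m\in\mathcal N$ and write $V=v_l+\sum_{m'\in\mathcal N}v_{m'}$. Let $\Psi_a(v)=\Psi(v_{\mathcal N\setminus m},V+a)$, where $\Psi$ has polynomial growth. Moving an amount $t$ between $v_l$ and $v_m$ leaves $\Psi_a$ unchanged. Pairing each $A\not\ni m$ with $A\cup\{m\}$ therefore gives $\sum_A(-1)^{|A|}\int\Psi_aE^\pm_{A,t}=0$. It follows that
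$$\int\Psi_a\,\omega_a=\int\Psi_a\,u(v_l+a)\prod_{m'\in\mathcal N}w(v_{m'})=\int\Psi_0W. \tag{9}$$

Now sweep $\omega_a$ in every coordinate of $\mathcal N$. In the $x$ coordinates, the result is $f_a=1+O(\lambda|a|)+o(1)$, and it integrates to one.

To verify (8) for $S\ni j$, choose $m\in\mathcal N\setminus S$. After integrating out the unused covariates, the test function has the form
$$\sum_{i\le k}\varphi_i(v_{\mathcal N\setminus m})(v_l+v_m+a)^i.$$
The adjoint of the sweep in $v_m$ fixes these polynomials. The adjoints of the other sweeps replace each $\varphi_i$ by a function of polynomial growth that does not depend on $a$. So (9) applies and gives (8), again with $\delta\asymp1/\lambda$. This completes (a).

*Step 5: part (b).* Piecewise Taylor expansion gives a vector $\gamma$ for which $\gamma^\top\mathbf b$ approximates each component in $\mathcal D$ uniformly within $O(J_n^{-s})$. We have $\sup\|\mathbf b\|^2\le CJ_n$. By (B3), the eigenvalues of $\Sigma={\rm Cov}(\mathbf b)$ lie in $[1/\Gamma,\Gamma]$.

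For a function $\xi$ of one covariate in $\mathcal D$, put
$$\Delta(\xi)=\widehat{\rm Cov}(\xi,Y)-\sum_{l=1}^d\widehat{\rm Cov}(\xi,g_l).$$
Its population value is zero by (B2). Since $E(Y^2\mid X,R)$ is bounded, second-moment calculations give, for deterministic $\xi$,
$$\Delta(\xi)=O_P\Big(\frac{\|\xi\|_2}{\sqrt n}\Big),\qquad\|\Delta(\mathbf b)\|=O_P\Big(\sqrt{\frac{J_n}n}\Big),\qquad\|\hat\Sigma-\Sigma\|=O_P\Big(\frac{J_n}{\sqrt n}\Big). \tag{10}$$

If $J_n^2/n\to0$, the sample variance matrix of each block of $\mathbf b$ has norm $O_P(1)$ in every pattern containing that block. By Cauchy–Schwarz, $\|\widehat{\rm Cov}(\mathbf b,\xi)\|\le O_P(1)\|\xi\|_\infty$ simultaneously for all functions $\xi$ of one covariate. Hence, uniformly over $\mathcal P$,
$$\hat\gamma-\gamma=\hat\Sigma^{-1}\Delta(\mathbf b)+O_P\Big(J_n^{-s}+\sum_{l\in\mathcal E}\|\tilde g_l-g_l\|_\infty\Big). \tag{11}$$

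Take $\tilde g_l$ from Theorem 1 and $J_n\asymp n^{1/(2s+1)}$. If $p=0$, take $J_n=1$, in which case there is no approximation error. This proves the upper bounds.

If $\mathcal E\ne\emptyset$, the lower bound follows from (a). Otherwise set all components but one to zero. The lower bound is then the classical one for univariate Gaussian regression: $n^{-s/(2s+1)}$ over a Hölder ball [15], or $n^{-1/2}$ for a slope. ∎

### S5 Proof of Theorem 3

**Part (a).** Call a statistic *asymptotically linear* if it equals an average of i.i.d. centred variables with finite variance, up to $o_P(n^{-1/2})$.

The function $\kappa_j(z)=E[1(j\in R)e^{z\varepsilon}]$ is entire, and $\kappa_j(0)>0$. After division by $n$, the numerator and denominator of the $j$th ratio in (4) have means $\kappa_jE[\xi_je^{z\mu}]$ and $\kappa_j\Lambda$. Almost surely, no circle meets a zero of $\Lambda\prod_j\kappa_j$. Apply (7) along a fixed circle and linearize the ratios. This gives three facts.

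- For fixed bounded additive $\xi$, the difference $\hat\rho_k[\xi]-\rho_k[\xi]$ is asymptotically linear.
- $|\hat\rho_k[\xi]|\le O_P(1)\sum_j\|\xi_j\|_\infty$, simultaneously for all additive $\xi$.
- $\|\hat\rho_k[\mathbf b]-\rho_k[\mathbf b]\|=O_P(\sqrt{J_n/n})$.

By the first two facts and Theorem 1, $\hat N_k=N_k$ with probability tending to one.

We have $\rho_k[\xi]=E[\xi\chi_k]$, where
$$\chi_k(x)=\frac1{2\pi\mathrm i}\oint_{\mathcal C_k}\frac{e^{z\mu(x)}}{\Lambda(z)}\,dz$$
is bounded and has mean zero. Thus $\|\rho_k[\mathbf b]\|=O(1)$. Up to a constant, $\mathbf b^\top\Sigma^{-1}\rho_k[\mathbf b]$ is the $L_2(f)$ projection of $\chi_k$ onto the span of $1$ and $\mathbf b$. Its components converge in $L_2$ to the centred components $\chi_{kj}$ of $\Pi\chi_k$. In particular,
$$\hat{\mathbf D}_k=\hat\rho_k[\mathbf a]-\widehat{\rm Cov}(\mathbf a,\mathbf b)\hat\Sigma^{-1}\hat\rho_k[\mathbf b]\ \to\ \mathbf D_k:=\rho_k[\mathbf a^\perp]$$
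in probability.

Almost surely, each zero of $\Lambda$ is the only zero enclosed by some circle. By (G), the limits $\mathbf A_B$ of $\hat{\mathbf A}_B$ are eventually positive definite, and their smallest eigenvalues are nondecreasing in $B$. Let $B_0$ be the first index at which this eigenvalue exceeds $U/B$. Ties have probability zero, so $\hat B=B_0$ with probability tending to one.

Since $J_n^{-s}=o(n^{-1/2})$, equations (10) and (11) give
$$\hat\rho_k[\hat\mu_\theta]-N_k=(\hat\rho_k-\rho_k)[\mu]+\rho_k[\mathbf b]^\top\Sigma^{-1}\Delta(\mathbf b)+O_P(J_n^{3/2}/n)+o_P(n^{-1/2}).$$
The third term is $o_P(n^{-1/2})$ because $J_n\ll n^{1/3}$. By linearity of $\Delta$ and the first bound in (10), the second term equals $\sum_{j\in\mathcal D}\Delta(\chi_{kj})+o_P(n^{-1/2})$. The whole expression is therefore asymptotically linear. Denote its influence function by $Z_k$.

With probability tending to one,
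$$\hat\theta-\theta=-\hat{\mathbf A}_{B_0}^{-1}\operatorname{Re}\sum_{k\le B_0}\overline{\hat{\mathbf D}_k}\big(\hat\rho_k[\hat\mu_\theta]-N_k\big).$$
The central limit theorem gives the stated limit, with
$$\mathbf A=\mathbf A_{B_0},\qquad\Omega={\rm Cov}\Big(\operatorname{Re}\sum_{k\le B_0}\overline{\mathbf D_k}Z_k\Big).$$
The rate for the other components follows from (11).

**Part (b).** We use an auxiliary condition:

- **(G0)** The vectors $E[\mathbf a^\perp\mu^i]$, $i\ge1$, span $\mathbb R^K$.

*Step 1: (G0) implies (G) when all zeros of $\Lambda$ are simple.* First, $\mathbf a^\perp$ is bounded. Indeed, the equation $E(\mathbf a^\perp\mid X_j)=0$ expresses each nonlinear component of $\Pi\mathbf a$ through conditional expectations of $\mathbf a$ and of the other components. These are bounded by (B3).

Let $v\in\mathbb R^K$ annihilate all residues. Then $F=m_{v^\top\mathbf a^\perp}$ is entire, is bounded on the real axis, and vanishes at zero. Let $[\mu_-,\mu_+]$ be the range of $\mu$, and put $H(z)=\max(\mu_-\operatorname{Re}z,\mu_+\operatorname{Re}z)$. Since $|\Lambda|\le e^H$ and $|F\Lambda|\le Ce^H$,
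$$\log^+|F|\le C+H-\log|\Lambda|.$$

We use Titchmarsh's theorem [16; see 17 for measures]. It states that the Laplace transform of a finite measure whose support has convex hull $[\mu_-,\mu_+]$ has $(\mu_+-\mu_-)t/\pi+o(t)$ zeros in $|z|\le t$.

By Jensen's formula, the mean of $\log|\Lambda|$ on $|z|=t$ is then $(\mu_+-\mu_-)t/\pi+o(t)$. The mean of $H$ is exactly $(\mu_+-\mu_-)t/\pi$. Hence the mean of $\log^+|F|$ is $o(t)$, and subharmonicity shows that $F$ has exponential type zero. By the Phragmén–Lindelöf principle, an entire function of exponential type zero that is bounded on a line is constant [17]. So $F=0$, and (G0) gives $v=0$.

*Step 2: openness.* Let $\Pi_0$ be the projection $\Pi$ for the uniform density, and let $M_f$ denote multiplication by $f$. Then
$$\Pi=(\Pi_0M_f\Pi_0)^{-1}\Pi_0M_f,$$
with the inverse taken on the range of $\Pi_0$. On densities bounded away from zero and infinity, this operator is continuous in $f\in L_\infty$ and real-analytic along segments. Thus (G0) is an open condition.

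Condition (G) is also open. It is witnessed by integrals over finitely many circles that avoid the zeros of $\Lambda$. These integrals are continuous in $f$ and remain sums of residues.

*Step 3: (G0) is dense.* Choose $K+1$ points of $[0,1]^{\mathcal E}$ at which the values of $\mathbf a$ are affinely independent. The function $\theta^\top\mathbf a$ is constant on no open box, so a small perturbation makes its values at these points distinct. For the uniform law on the points, the vectors ${\rm Cov}(\mathbf a,(\theta^\top\mathbf a)^i)$ span $\mathbb R^K$, by the Vandermonde determinant.

By weak approximation, the same holds for some density on $[0,1]^{\mathcal E}$ bounded away from zero and infinity. Adjoin independent uniform covariates $X_{\mathcal D}$, and call the resulting density $f_1$. Under $f_1$,
$$E[\mathbf a^\perp e^{z\mu}]=E[(\mathbf a-E\mathbf a)e^{z\theta^\top\mathbf a}]\;Ee^{zg_{\mathcal D}},$$
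so (G0) holds.

Given $f$, first mix it slightly with the uniform density, so that the bounds in (B3) hold with a margin. Along $(1-t)f+tf_1$, a determinant witnessing (G0) for $f_1$ is analytic in $t$ and nonzero at $t=1$. It is therefore nonzero for all small $t>0$.

*Step 4: simple zeros are dense.* Take $f$ as produced by Step 3. Choose a real $c$ such that $\Lambda(z)$ and $\Lambda(z+c)$ have no common zero. Only countably many values of $c$ are excluded.

The density proportional to $f(1+te^{c\mu})$ has transform proportional to $\Lambda(z)+t\Lambda(z+c)$. A multiple zero of this function is a critical point of $\Lambda(z)/\Lambda(z+c)$ with critical value $-t$. This meromorphic function is nonconstant because $\Lambda$ has zeros, so it has only countably many critical values.

Hence there are arbitrarily small $t>0$ for which all zeros are simple, while (B3) and (G0) continue to hold. Step 1 then gives (G). ∎

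## References

1. Stone CJ. Additive regression and other nonparametric models. *Ann Statist* 1985; 13: 689–705.
2. Wang QH. Statistical estimation in partial linear models with covariate data missing at random. *Ann Inst Statist Math* 2009; 61: 47–84.
3. Zhan Z, Li X and Zhang J. Partial replacement imputation estimation method for missing covariates in additive partially linear model. arXiv:2205.14994, 2022.
4. Risebrow BM and Berrett TB. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.
5. Kitagawa T and Sawada M. Linear regressions, shorts to long. Discussion Paper A747, Institute of Economic Research, Hitotsubashi University, 2023.
6. Cesa-Bianchi N, Shalev-Shwartz S and Shamir O. Efficient learning with partially observed attributes. *J Mach Learn Res* 2011; 12: 2857–2878.
7. Guo S, Wildberger J and Schölkopf B. Out-of-variable generalization for discriminative models. *ICLR* 2024; arXiv:2304.07896.
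8. Wang R and Miao W. Extreme-based causal effect identification and inference with endogenous exposures and a light-tailed error. arXiv:2408.06211.
9. Brunel VE, Klusowski JM and Yang D. Estimation of convex supports from noisy measurements. arXiv:1804.09879.
10. Xu G, Liu H, Tong L and Kailath T. A least-squares approach to blind channel identification. *IEEE Trans Signal Process* 1995; 43: 2982–2993.
11. Cai TT and Low MG. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann Statist* 2011; 39: 1012–1041.
12. Wu Y and Yang P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann Statist* 2019; 47: 857–883.
13. Delves LM and Lyness JN. A numerical method for locating the zeros of an analytic function. *Math Comp* 1967; 21: 543–560.
14. Teunissen PJG. The least-squares ambiguity decorrelation adjustment: a method for fast GPS integer ambiguity estimation. *J Geodesy* 1995; 70: 65–82.
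15. Stone CJ. Optimal global rates of convergence for nonparametric regression. *Ann Statist* 1982; 10: 1040–1053.
16. Titchmarsh EC. The zeros of certain integral functions. *Proc London Math Soc* 1926; 25: 283–302.
17. Levin BYa. *Lectures on Entire Functions*. American Mathematical Society, 1996.
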